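\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem*{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Var}{Var}

\title[Double Robustness with Many Covariates]{How Many Covariates Can a Doubly Robust Uniform Confidence Band Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how many covariates can be adjusted for in doubly robust inference on the conditional average treatment effect function. The propensity score and the outcome regressions have index models with known monotone links, and either specification may be arbitrarily wrong. The coefficients need not be sparse, and the $p$ covariates have an unknown sub-Gaussian distribution. We prove that valid uniform confidence bands of vanishing width exist if and only if $p\le n^{1+o(1)}$. Double robustness thus survives when $p/n\to\infty$, although neither model can then be estimated. For logit and linear models, the smallest width is $n^{-\Theta(1/\log(e+p/n))}$, up to constant factors, for every $p$. When $p$ is at most a small multiple of $n$, we construct a band with pivotal critical values, polynomially small coverage error, and the same order of width as if the nuisance parameters were known.
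\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask how many confounders a doubly robust analysis of treatment effect heterogeneity can handle. We observe $n$ independent copies of $W=(Y,D,Z)$, where $D$ is a binary treatment, $Y=DY(1)+(1-D)Y(0)$, and $Z=(1,X^\top,V^\top)^\top\in\R^p$. The potential outcomes $Y(1),Y(0)$ are independent of $D$ given $Z$. The dimension $d$ of $X$ is fixed, whereas $p$ may grow with $n$. The target is the conditional average treatment effect function (CATEF)
\[
g(x)\equiv\E[Y(1)-Y(0)\mid X=x].
\]

\citet{LOW} proposed to escape the curse of dimensionality by modelling the propensity score and the outcome regressions parametrically while leaving $g$ unrestricted. They smooth the augmented inverse probability weighting pseudo-outcome of \citet{RRZ} over $X$, and obtain a uniform confidence band that is valid if either model is correct. Their motivation is a high-dimensional $Z$. Their theory, however, holds $p$ fixed, so that the first stage converges faster than the second and can be ignored. This leaves open how much of the curse a parametric working model really removes. Once $p$ is comparable to $n$, the first stage does not converge at all.

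We answer this question without sparsity and without knowledge of the covariate distribution. There are three results.

First, for general monotone links, including probit and logit, doubly robust uniform bands of vanishing width exist if and only if $\limsup\log p/\log n\le1$ (Theorem \ref{thm:frontier}). For example, $p=n\log^{100}n$ is feasible and $p=n^{1.01}$ is not. The impossibility persists when the covariate distribution is known.

Second, for logit and linear working models, we find the best attainable width for every $p$, up to a constant in the exponent (Theorem \ref{thm:rate}). The width can decay polynomially in $n$ exactly when $p=O(n)$.

Third, when $p\le cn$, we give a band whose studentized error obeys the same pivotal approximation as in fixed dimension, with polynomial accuracy (Theorem \ref{thm:band}). If $p=o(n)$, it is asymptotically as narrow as the infeasible band with known nuisance parameters.

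The method rests on the observation that the second stage averages pseudo-outcomes. Each of them must be nearly unbiased, but none of them needs to be accurate. We therefore never estimate the nuisance coefficients. We approximate the pseudo-outcome by a polynomial of degree $m$ in the distribution of the data, and estimate that polynomial without bias. The approximation error is geometric in $m$. The main technical result is that each additional degree multiplies the variance by at most a constant times $(p+m)/n$, with no factorial loss, and that the analogous bound holds for every fixed moment.

This paper contributes to the literature on the CATEF, which includes \citet{AHL}. \citet{FHLZ} and \citet{SC} construct uniform bands with many covariates, assuming that both nuisance functions are estimated consistently and fast enough. \citet{BN} allow one of a logit and a linear model to be wrong, under sparsity. These results do not apply when the nuisance functions cannot be learned. The idea that sample splitting makes the bias of the first stage more important than its error appears in \citet{NR} and \citet{Kennedy}.

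Without sparsity, earlier work concerns finite-dimensional targets. \citet{Lin} obtain root-$n$ inference for functionals of $Z$-estimators when $p^{3/2}/n$ is small. \citet{CK} use corrections of logarithmic order for smooth functionals, with effective dimension $o(n)$. \citet{CW} and \citet{CLM} treat $p\asymp n$. They model both nuisance functions, take the covariates to be Gaussian or to have independent coordinates after whitening, and use knowledge of the covariance matrix when $p>n$.

The closest precedent for $p\gg n$ is \citet{KV}. They use polynomial approximation to estimate the explained variance of a linear regression from $o(p)$ observations, and they treat logistic regression with Gaussian covariates. The form of the rate in Theorem \ref{thm:rate} appears in their work on explained variance; see also the impossibility result of \citet{VG}. There are three main differences here. Our estimating equations are nonlinear and the design is not Gaussian, so the problem does not reduce to inverting a covariance matrix. One of the models is wrong. Finally, we control polynomials of degree proportional to $\log n$ well enough to obtain exact inference for a function.

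Our estimator is a relative of the higher-order influence function estimators of \citet{RLTV}. Truncating an analytic continuation at logarithmic order is borrowed from approximate counting \citep{Barvinok}, and our use of blocks resembles color coding \citep{AYZ}. One of our lower bounds hides a function with vanishing low-order Hermite coefficients in a random direction, as in \citet{DKS}.

Section \ref{sec:method} constructs the estimator, and Section \ref{sec:informal} describes the band. Section \ref{sec:theory} states the theorems, and Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{sec:proofs}.

\section{Doubly Robust Estimation without Consistent Nuisance Estimates}\label{sec:method}

Put $D^{(1)}=D$ and $D^{(0)}=1-D$. For $j=0,1$, define
\[
\pi_j(z)\equiv\E[D^{(j)}\mid Z=z],\qquad \mu_j(z)\equiv\E[Y(j)\mid Z=z].
\]
Let $G:\R\to(0,1)$ and $H:\R\to\R$ be known nondecreasing Lipschitz links. We write $|\cdot|$ for a Euclidean or Hilbert norm and $\|A\|_q=(\E|A|^q)^{1/q}$. Fix a constant $L\ge1$.

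\begin{assum}\label{a:gen}
Treatment is unconfounded given $Z$, and:
\begin{enumerate}
\item $X$ takes values in $[0,1]^d$, with a density $f_X$ between $1/L$ and $L$. The function $g$ is bounded by $L$ and is $L$-Lipschitz.
\item $Y(0)$, $Y(1)$ and $u^\top Z$, for every unit vector $u$, have sub-Gaussian norm at most $L$.
\item $\E[1/\{\pi_0(Z)\pi_1(Z)\}]\le L$.
\item Either $\pi_1(z)=G(z^\top\beta^\circ)$ with $|\beta^\circ|\le L$, or $\mu_j(z)=H(z^\top\alpha_j^\circ)$ with $|\alpha_j^\circ|\le L$ for $j=0,1$.
\end{enumerate}
\end{assum}

\begin{assum}\label{a:logit}
$G(s)=1/(1+e^{-s})$, $H(s)=s$, and the eigenvalues of $\E[ZZ^\top]$ are at least $1/L$.
\end{assum}

Let $\mathcal P_p$ be the set of distributions satisfying Assumption \ref{a:gen}, and let $\mathcal Q_p$ be the set satisfying both assumptions. We describe the method for $\mathcal Q_p$. The changes needed for other links are given in the proof of Theorem \ref{thm:frontier}.

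\subsection{Estimating Equations for $\theta$}

Let $\theta=(\alpha_1,\alpha_0,\beta_1,\beta_0)\in\R^{4p}$. The pseudo-outcome is $\psi\equiv\psi_1-\psi_0$, where
\[
\psi_j(W,\theta)\equiv Z^\top\alpha_j+D^{(j)}(1+e^{-Z^\top\beta_j})(Y-Z^\top\alpha_j).
\]
The score $\xi(W,\theta)$ stacks the vectors
\begin{equation}\label{score}
D^{(j)}Z(Z^\top\alpha_j-Y),\qquad Z\{1-D^{(j)}-D^{(j)}e^{-Z^\top\beta_j}\},\qquad j=1,0.
\end{equation}
These are the least squares equations and the calibration equations of \citet{GPE} and \citet{Tan}. Unlike the logit likelihood equations, they are entire functions of $\theta$.

We isolate the properties that we use. Let $B$ be the closed ball of radius $R$ about the origin in $\R^r$, where $r\le4p$. Let $\Theta=\{\theta\in\Cx^r:\operatorname{dist}(\theta,B)<\tau\}$. For $q\ge4$, call a score $\xi$ with mean $\Psi(\theta)\equiv\E\xi(W,\theta)$ \emph{$q$-regular} if, for constants $M,M_q\ge1$:
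\begin{enumerate}
\item[(R1)] $\xi(w,\cdot)$ is holomorphic on $\Theta$ and real at real points, and $\|u^\top\xi(W,\theta)\|_q\le M_q|u|$ for $u\in\Cx^r$ and $\theta\in\Theta$;
\item[(R2)] $|\Psi|\le M$ on $\Theta$, the matrix $\nabla\Psi$ is symmetric with eigenvalues at least $1/M$ on $B$, and $\theta^\top\Psi(\theta)>0$ for real $\theta$ with $|\theta|=R$.
\end{enumerate}
Then $\Psi$ is the gradient of a strictly convex function on $B$ with an interior minimum. Hence it has a unique zero $\theta^*\in B$.

\begin{lem}[Identification of the CATEF]\label{lem:id}
Under Assumptions \ref{a:gen} and \ref{a:logit}, the score \eqref{score} is $q$-regular for every $q\ge4$. Here $\tau=1$, the constants $R,M$ depend only on $L$, and $M_q$ depends only on $(L,q)$. Moreover, $g(X)=\E[\psi(W,\theta^*)\mid X]$.
\end{lem}

\subsection{Direct Estimation of the Pseudo-Outcome}

Split the data into subsamples of sizes $n_1$ and $n_2=n-n_1$. Divide the first into $m$ blocks of size $N=\lfloor n_1/m\rfloor$, and let $\hat\Psi_l$ be the average of $\xi(W_i,\cdot)$ over block $l$. Solve
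\begin{equation}\label{formal}
\theta=\sum_{l=1}^m t_l\{\theta-\hat\Psi_l(\theta)\}
\end{equation}
as a formal power series in $t_1,\dots,t_m$. For a function $f$ that is analytic at zero, let $f_S$ be the coefficient of $\prod_{l\in S}t_l$ in $f(\theta)$. With $(m)_k=m!/(m-k)!$, define
\begin{equation}\label{Ldef}
\Lc f\equiv\sum_{S\subset\{1,\dots,m\}}\frac{\omega_{|S|}}{(m)_{|S|}}\,f_S.
\end{equation}
The weight $\omega_k$ is the probability that a sum of $k$ independent variables is at most $m$, when each takes the value $l\ge1$ with probability $a(1-e^{-1/a})^l/l$. Here $a>0$ is a small constant. Our estimate of $\psi(w,\theta^*)$ is
\[
\hat\psi(w)\equiv\Lc\,\psi(w,\cdot).
\]

To see the idea, replace every $\hat\Psi_l$ by $\Psi$ and put $t=\sum_lt_l$. Then \eqref{formal} becomes $(1-t)\theta+t\Psi(\theta)=0$. This is a ridge path, which runs from $0$ at $t=0$ to $\theta^*$ at $t=1$. Because the blocks are independent, $f_S/|S|!$ is unbiased for a Taylor coefficient of $f$ along this path. The Taylor series need not converge at $t=1$, and the weights $\omega_k$ carry out its analytic continuation.

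\begin{rem}
$\Lc f$ is a finite linear combination of derivatives of $f$ at zero. In particular, $\Lc$ commutes with averaging over a new observation. It is computed by iterating \eqref{formal} $m$ times from $\theta=0$ under the rule $t_l^2=0$. A multiplication in this algebra costs $O(3^m)$ operations. The total cost is therefore polynomial in $n$ and $p$ when $m=O(\log n)$.
\end{rem}

\subsection{Local Linear Estimation of $g$}

Let $\mathbf K(u)=\prod_{j=1}^dK(u_j)$ be a product kernel, and let $h$ be a bandwidth. Let $\ell_i(x)$ be the local linear weights computed from the $X_i$ in the second subsample. With sums over that subsample, the estimator and its standard error are given by
\begin{equation}\label{ghat}
\hat g(x)\equiv\sum_i\ell_i(x)\hat\psi(W_i),\qquad
\hat s^2(x)\equiv\sum_i\ell_i^2(x)\{\hat\psi(W_i)-\hat g(X_i)\}^2.
\end{equation}

\subsection{Effect of First Stage Estimation}

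The next result places no restriction on $p/n$.

\begin{prop}\label{prop:main}
Let $\xi$ be $q$-regular and let $n_1\ge2m^3$. There are $a>0$ and $\varrho<1$, depending only on $(R,M,\tau)$, and $C$, depending also on $(q,M_q)$, such that the following holds. Put
\[
\delta\equiv\Big(\frac{p+m}{n_1}\Big)^{1/2},\qquad \Lambda\equiv\sum_{k=0}^{m-1}(C\delta)^k.
\]
\begin{enumerate}
\item[(a)] Let $f$ be a random holomorphic function from $\Theta$ to a separable Hilbert space, independent of the first subsample. Then
\[
\|\Lc f-f(\theta^*)\|_q\le C(\varrho^m+\Lambda\delta)\sup_{\theta\in\Theta}\|f(\theta)\|_q.
\]
\item[(b)] If $f$ is also nonrandom and scalar, then
\[
\|\Lc f-f(\theta^*)\|_q\le C(\varrho^m+\Lambda n_1^{-1/2})\sup_{\theta\in\Theta}|f(\theta)|.
\]
\end{enumerate}
\end{prop}

Part (a) bounds the error in one pseudo-outcome, which can be large when $p>n$. Part (b) applies to the mean of the pseudo-outcomes. Its stochastic term is smaller by the factor $\sqrt{p+m}$.

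\section{An Informal Description of the Uniform Confidence Band}\label{sec:informal}

Let $\I\subset(0,1)^d$ be a closed rectangle with nonempty interior. Let $\mathbb G$ be the centered stationary Gaussian field on $\R^d$ with covariance function
\[
\rho(s)\equiv\int\mathbf K(u)\mathbf K(u-s)\,du\Big/\int\mathbf K^2(u)\,du.
\]

\begin{algorithm}
When $p$ is at most a small multiple of $n$, a band of level $1-\alpha$ is obtained as follows.
\begin{enumerate}
\item Take $m$ proportional to $\log n$, and solve \eqref{formal} on the first subsample.
\item Compute $\hat\psi(W_i)$ from \eqref{Ldef} for each observation in the second subsample.
\item Compute $\hat g$ and $\hat s$ from \eqref{ghat} with an undersmoothing bandwidth.
\item Let $c(1-\alpha)$ be the $(1-\alpha)$ quantile of $\sup_{x\in\I}|\mathbb G(x/h)|$. Report $\hat g(x)\pm c(1-\alpha)\hat s(x)$ for $x\in\I$.
\end{enumerate}
\end{algorithm}

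The first stage adds noise to each pseudo-outcome, and this noise does not vanish when $p\asymp n$. Given the first subsample, it is independent across observations and has a negligible mean. The standard error $\hat s$ therefore accounts for it automatically.

\begin{rem}
The critical value depends only on $K$, $h$ and $\I$. When $d=1$ and $K$ is six times differentiable, it may be replaced by the formula of \citet{LOW}:
\[
\Big\{2\log\frac{\operatorname{mes}(\I)\lambda^{1/2}}{2\pi h}-2\log\log\big[(1-\alpha)^{-1/2}\big]\Big\}^{1/2},\qquad\lambda=-\rho''(0).
\]
By Theorem 14.3 of \citet{Piterbarg}, as applied there, $\sup_\I|\mathbb G(x/h)|$ is below this value with probability $1-\alpha+O(h^{\kappa})$ for some $\kappa>0$.
\end{rem}

\section{Asymptotic Theory}\label{sec:theory}

Fix $\alpha\in(0,1/2)$. For a class $\mathcal P$ of distributions, define the smallest attainable half-width by
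\[
w_n(\mathcal P)\equiv\inf\Big\{w:\ \inf_{P\in\mathcal P}P\big(\sup_{x\in\I}|\tilde g(x)-g(x)|\le w\big)\ge1-\alpha\text{ for some estimator }\tilde g\Big\}.
\]
Lower bounds on $w_n$ also constrain bands of random width, since one can take $\tilde g$ to be the midpoint. In the lower bounds we assume that $L$ exceeds a constant depending only on $d$ and $G$. The following is our main result.

\begin{thm}\label{thm:frontier}
Let $G$ be nonconstant, with $-\log[G(s)\{1-G(s)\}]=O(1+s^2)$. For any sequence $p=p_n\ge d+2$,
\[
w_n(\mathcal P_{p})\to0\qquad\text{if and only if}\qquad\limsup_{n\to\infty}\frac{\log p}{\log n}\le1.
\]
The condition remains necessary if it is known that $X$ is uniform, that $V$ is standard normal and independent of $X$, that $g$ is constant, and that the propensity score model is the correct one.
\end{thm}

The two conditions on $G$ are used only for necessity. Sufficiency needs no lower bound on the eigenvalues of the design.

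\begin{rem}
When $p/n\to\infty$, the correct model cannot be learned even approximately. In the submodel of Theorem \ref{thm:frontier}, with a random direction for $\beta^\circ$, every estimator of that direction is asymptotically orthogonal to it; see \eqref{overlap}. Nevertheless, as long as $p\le n^{1+o(1)}$, the confounding can be removed without knowing which model is correct.
\end{rem}

\begin{thm}\label{thm:rate}
There are positive constants $c,C,n_0$, depending only on $(L,d,\alpha)$, such that for all $n\ge n_0$ and $p\ge d+2$,
\[
c\exp\Big\{-\frac{C\log n}{\log(e+p/n)}\Big\}\le w_n(\mathcal Q_p)\le C\exp\Big\{-\frac{c\log n}{\log(e+p/n)}\Big\}.
\]
The lower bound holds even if both models are correct and $g$ is constant.
\end{thm}

Thus, for $p=\gamma n$ with $\gamma$ large, the best width is a power of $n$ whose exponent is of order $-1/\log\gamma$. For $p=n^{1+\epsilon}$ with $\epsilon$ small, it stays at the level $e^{-\Theta(1/\epsilon)}$ however large the sample.

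The bands behind these two theorems are conservative, since their widths come from risk bounds. For exact coverage we add conditions on the dependence on $x$.

\begin{assum}\label{a:band}
For some $\gamma\in(0,1]$:
\begin{enumerate}
\item Assumption \ref{a:gen}(2) holds given $X=x$, for every $x$, and $\Var(Y\mid D,Z)\ge1/L$.
\item The second derivatives of $g$ are bounded by $L$, and $|f_X(x)-f_X(x')|\le L|x-x'|^\gamma$.
\item For all $x,x'$, the laws of $W$ given $X=x$ and $X=x'$ have a coupling $(W,W')$ with
\[
\|Y-Y'\|_2+\|D-D'\|_2+\sup_{|u|=1}\|u^\top(Z-Z')\|_2\le L|x-x'|^\gamma.
\]
\item $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$, and $h\asymp n^{-\eta}$ with $1/(d+4)<\eta<1/d$.
\end{enumerate}
\end{assum}

Condition (3) requires no smoothness of the misspecified nuisance function in $V$.

\begin{thm}\label{thm:band}
Let Assumptions \ref{a:gen}--\ref{a:band} hold. Take $a$ and $\varrho$ from Proposition \ref{prop:main}, let $m=\lceil\log n/\log(1/\varrho)\rceil$, and let $n/\log n\le n_1\le n/2$. There are $c,\kappa>0$ such that, uniformly over $p\le cn_1$ and over the distributions allowed by the assumptions,
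\begin{equation}\label{pivot}
\sup_{t}\Big|\Pb\Big(\sup_{x\in\I}\frac{|\hat g(x)-g(x)|}{\hat s(x)}\le t\Big)-\Pb\Big(\sup_{x\in\I}|\mathbb G(x/h)|\le t\Big)\Big|=O(n^{-\kappa}).
\end{equation}
Moreover, let $s_*^2(x)\equiv\Var[\psi(W,\theta^*)\mid X=x]\int\mathbf K^2/\{n_2h^df_X(x)\}$. Then
\begin{equation}\label{width}
\sup_{x\in\I}\Big|\frac{\hat s(x)}{s_*(x)}-1\Big|=O_p\big(\sqrt{p/n_1}+n^{-\kappa}\big).
\end{equation}
\end{thm}

\begin{rem}
With $n_1=\lfloor n/2\rfloor$, the band has the usual width $\{\log n/(nh^d)\}^{1/2}$ for $p$ proportional to $n$. By Theorem \ref{thm:rate}, whose least favorable distributions satisfy Assumption \ref{a:band}, no band has this width once $p/n$ exceeds a larger constant. If $p=o(n)$, we can choose $n_1=o(n)$ with $p=o(n_1)$. The width is then $1+o_p(1)$ times that of the band which uses $\theta^*$ and all $n$ observations.
\end{rem}

\section{Conclusion}\label{sec:conc}

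Doubly robust inference on the CATEF has two dimension thresholds. Bands of the usual width exist up to $p\asymp n$, and bands of vanishing width exist up to $p=n^{1+o(1)}$.

Several questions remain. First, we have not identified the constants in Theorems \ref{thm:rate} and \ref{thm:band}, or the rates for links other than the logit. Second, the tuning constants $a$ and $m$ depend on $L$, and the values supplied by the proofs are very conservative. A practical version would need a data-driven choice and a numerical study, neither of which is given here. Third, it would be useful to have a distribution theory between the two thresholds.

\appendix

\section{Proofs}\label{sec:proofs}

Constants $c,C$ may change from line to line. They never depend on $n$, $p$ or $m$.

\begin{proof}[Proof of Lemma \ref{lem:id}]
For any fixed $R$, condition (R1) and the bound on $|\Psi|$ follow from sub-Gaussianity and H\"older's inequality. Let $u$ be a real unit vector. Since $\|u^\top Z\|_2\ge c$ and $\|u^\top Z\|_4\le C$, every moment $\E|u^\top Z|^s$ with fixed $s>0$ is bounded below. For real $b$, H\"older's inequality gives
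\[
(\E|u^\top Z|^{2/3})^3\le\E[\pi_je^{-Z^\top b}(u^\top Z)^2]\;\E[1/\pi_j]\;\E[e^{Z^\top b}].
\]
The Jacobian $\nabla\Psi$ is block diagonal, with blocks $\E[\pi_jZZ^\top]$ and $\E[\pi_je^{-Z^\top\beta_j}ZZ^\top]$. It is therefore positive definite at all real points, uniformly on bounded sets.

Next, let $F(s)=(1-\pi_j)s+\pi_je^{-s}$ and $o_j=\log\{\pi_j/(1-\pi_j)\}$. Convexity and $e^y-y\ge|y|$ give
\[
sF'(s)\ge F(s)-F(0)\ge(1-\pi_j)|s|-2|o_j|-1.
\]
We have $\E|o_j|\le L$ and $\E[(1-\pi_j)|u^\top Z|]\ge(\E|u^\top Z|^{1/2})^2/L\ge c$. Taking $s=Z^\top\beta_j$ shows that the $\beta_j$ block contributes at least $c|\beta_j|-C$ to $\theta^\top\Psi(\theta)$. The $\alpha_j$ block contributes at least $c|\alpha_j|^2-C|\alpha_j|$. Hence (R2) holds for large $R$.

Each block of $\Psi$ has a unique real zero. So $\beta_1^*=-\beta_0^*=\beta^\circ$ if the logit model is correct, and $\alpha_j^*=\alpha_j^\circ$ if the linear model is correct. In both cases
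\[
\E[\psi_j(W,\theta^*)\mid Z]-\mu_j=\{\pi_j(1+e^{-Z^\top\beta_j^*})-1\}(\mu_j-Z^\top\alpha_j^*)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Normalize $\sup_\Theta\|f(\theta)\|_q=1$. Put $\iota=0$ in case (a) and $\iota=1$ in case (b). Let $\Theta'=\{\operatorname{dist}(\theta,B)<\tau/2\}$. Let $\mathbb B$ be the Banach space of bounded holomorphic maps $\Phi:\Theta'\to\Cx^r$, with $\|\Phi\|=\sup|\Phi|$.

\smallskip\noindent\emph{Step 1: the ridge path is analytic.}
For $s\in[0,1]$, the map $\Psi_s=(1-s)\id+s\Psi$ has a unique zero $\vartheta_s\in B$, and its Jacobian has eigenvalues at least $1/M$ on $B$. Consequently $|\vartheta_s-\vartheta_{s'}|\le C|s-s'|$. Suppose that $t\in\Cx$, $|t-s|<2\epsilon_0$ and $\|\Phi-\Psi\|<2\epsilon_0$. Then $F=(1-t)\id+t\Phi$ satisfies $\|F-\Psi_s\|\le C\epsilon_0$.

Cauchy's inequalities bound derivatives in operator norm, within distance $\tau/4$ of $B$, with constants that do not depend on $r$. We can therefore choose $\epsilon_1\le\tau/4$, and then $\epsilon_0$, so that
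\[
\theta\mapsto\theta-\nabla\Psi_s(\vartheta_s)^{-1}F(\theta)
\]
is a $1/2$-contraction of the complex ball of radius $\epsilon_1$ about $\vartheta_s$. Its fixed point is within $C\epsilon_0$ of $\vartheta_s$. For small $\epsilon_0$, it therefore does not depend on the choice of $s$. Call it $\theta(t,\Phi)$. It is holomorphic in $(t,\Phi)$, it satisfies $\theta(0,\Phi)=0$ and $\theta(1,\Psi)=\theta^*$, and the inverse of $\nabla F$ at this point has norm at most $2M$.

\smallskip\noindent\emph{Step 2: a polynomial approximation.}
Let $A_k(R_1,\dots,R_k)$ be the coefficient of $t_1\cdots t_k$ in $f(\theta)$ when $\theta=\sum_lt_lR_l(\theta)$. This is a symmetric multilinear function of finitely many Taylor coefficients of the $R_l$ at zero. The coefficient of $t^k$ in $f(\theta(t,\Phi))$ is $A_k(\id-\Phi,\dots,\id-\Phi)/k!$. Define the polynomial
\[
T(\Phi)\equiv\sum_{k=0}^m\frac{\omega_k}{k!}A_k(\id-\Phi,\dots,\id-\Phi).
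\]
Take $a=\epsilon_0/2$, $\varphi(\zeta)=-a\log(1-\zeta)$, $\zeta_0=1-e^{-1/a}$ and $\zeta_1=1-e^{-1-1/a}$. Then $\varphi(\zeta_0)=1$, and $\varphi$ maps the disc $|\zeta|\le\zeta_1$ to within distance $2a$ of $[0,1]$. By definition, $\omega_k$ is the Taylor polynomial of $\varphi^k$ of degree $m$, evaluated at $\zeta_0$. Hence, for $\|\Phi-\Psi\|<2\epsilon_0$,
\begin{equation}\label{contour}
T(\Phi)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\zeta_1}f\big(\theta(\varphi(\zeta),\Phi)\big)\sum_{l=0}^m\frac{\zeta_0^l}{\zeta^{l+1}}\,d\zeta.
\end{equation}
With $\varrho=\zeta_0/\zeta_1$, the kernel in \eqref{contour} has total mass at most $1/(1-\varrho)$. Extending the sum to all $l\ge0$ gives $f(\theta^*)$ at $\Phi=\Psi$. Therefore
\begin{equation}\label{bias}
\|T(\Psi)-f(\theta^*)\|_q\le C\varrho^m.
\end{equation}

Write $\mathsf D^kT$ for the $k$th derivative of $T$. We have
\begin{equation}\label{hoeff}
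\Lc f=T(\Psi)+\sum_{k=1}^m\frac1{(m)_k}\sum_{|S|=k}U_S,\qquad U_S\equiv\mathsf D^kT(\Psi)\big[(\hat\Psi_l-\Psi)_{l\in S}\big].
\end{equation}
Indeed, both sides are symmetric in $\hat\Psi_1,\dots,\hat\Psi_m$ and affine in each. Both equal $T(\Phi)$ when every $\hat\Psi_l=\Phi$. They thus coincide by polarization.

\smallskip\noindent\emph{Step 3: a first bound on the derivatives.}
Let $\bar\xi_i=\xi(W_i,\cdot)-\Psi$. We claim that, for nonrandom $\Phi$ with $\|\Phi-\Psi\|\le\epsilon_0$ and for $j\ge\iota$,
\begin{equation}\label{trees}
\big\|\mathsf D^jT(\Phi)[\bar\xi_1,\dots,\bar\xi_j]\big\|_q\le C^{j+1}j!\,p^{(j-\iota)/2}.
\end{equation}
By \eqref{contour}, it suffices to prove this for $\Phi\mapsto f(\theta(t,\Phi))$ with $t$ fixed. The case $j=0$ is immediate. Put $\vartheta=\theta(t,\Phi)$ and $\mathbf J=\nabla F(\vartheta)$. Replacing $\Phi$ by $\Phi+\sum_is_i\bar\xi_i$ moves the root to $\vartheta+\Delta$, where $\Delta=Q(\Delta)+\sum_is_iR_i(\Delta)$ with
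\[
Q(\Delta)=-\mathbf J^{-1}\{F(\vartheta+\Delta)-\mathbf J\Delta\},\qquad R_i(\Delta)=-t\mathbf J^{-1}\bar\xi_i(\vartheta+\Delta).
\]

Iterating this equation writes the coefficient of $s_1\cdots s_j$ in $f(\vartheta+\Delta)$ as a sum over plane rooted trees. A vertex with $l$ children carries a Taylor coefficient of order $l$. It is a coefficient of $f$ at the root, of $R_i$ at a unique vertex labelled $i$ for each $i\le j$, and of $Q$ at every other vertex. Vertices of the last kind have at least two children. Hence a tree has at most $2j$ vertices, and there are at most $C^jj!$ labelled trees.

View each vertex as a multilinear form with one argument for each incident edge. By Cauchy's formula and polarization, its value at fixed unit vectors has $L^q$ norm at most $C^{l+1}$. Choose a terminal vertex: the root in case (a), and the vertex labelled $1$ in case (b). Evaluate the tree by contracting it toward the terminal vertex. Every other vertex receives vectors along all but one of its edges, and sends a vector along the remaining edge.

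The vectors received at a vertex depend on disjoint sets of observations. They are thus independent of each other and of the vertex. The $L^q$ norm of the vector sent is consequently at most $C^{l+1}$ times the product of their $L^q$ norms if the vertex is nonrandom. If the vertex is labelled, we bound each of the $r$ coordinates separately and lose a further factor $\sqrt r$. The terminal vertex has no free edge and loses no such factor. Each tree therefore contributes at most $C^jr^{(j-\iota)/2}$, which proves \eqref{trees}.

\smallskip\noindent\emph{Step 4: removing the factorial loss.}
The factor $j!$ in \eqref{trees} is too large for our purpose. We reduce it to its square root by passing to a Gaussian process. For $k\ge1$ and $0\le j\le k$, put
\[
h_k\equiv\mathsf D^kT(\Psi)[\bar\xi_1,\dots,\bar\xi_k],\qquad H_{k,j}\equiv\big\|\{\E(|h_k|^2\mid f,W_1,\dots,W_j)\}^{1/2}\big\|_q.
\]
Let $(e_\nu)$ be a real orthonormal basis of $L^2(P)$, and let $(\gamma_\nu)$ be independent standard circular complex Gaussian variables. Put $\Gamma=\sum_{\nu\le\bar\nu}\gamma_\nu\,\E[\bar\xi_1e_\nu(W_1)]\in\mathbb B$.

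By Bessel's inequality, (R1) and Cauchy's inequalities, the process $(u,\theta)\mapsto u^\top\Gamma(\theta)$ is bounded and Lipschitz in $L^2$ on $\{|u|\le1\}\times\Theta'$. This index set is a bounded subset of $\R^{4r}$. Dudley's entropy bound gives $\E\|\Gamma\|\le C\sqrt p$. Gaussian concentration then gives, uniformly in $\bar\nu$,
\[
\E\|\Gamma\|^{2i}\le\{C(p+i)\}^{i}.
\]
Let $A$ be a symmetric $i$-linear map that depends on finitely many Taylor coefficients. Wick's formula and Parseval's identity give
\[
i!\;\E|A(\bar\xi_1,\dots,\bar\xi_i)|^2=\lim_{\bar\nu\to\infty}\E|A(\Gamma,\dots,\Gamma)|^2,
\]
and the limit is increasing. Apply this to the last $i=k-j$ arguments of $h_k$. By Minkowski's inequality,
\[
H_{k,j}^2\le\frac1{i!}\sup_{\bar\nu}\E_\Gamma\big\|\mathsf D^kT(\Psi)[\bar\xi_1,\dots,\bar\xi_j,\Gamma,\dots,\Gamma]\big\|_q^2,
\]
where the $L^q$ norm is taken with $\Gamma$ fixed.

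The quantity inside this norm is the $i$th derivative at zero of $z\mapsto\mathsf D^jT(\Psi+z\Gamma)[\bar\xi_1,\dots,\bar\xi_j]$. For $j\ge\iota$, use Cauchy's formula on $|z|=\epsilon_0/\|\Gamma\|$ together with \eqref{trees}. The norm is at most $i!\,(\|\Gamma\|/\epsilon_0)^iC^{j+1}j!\,p^{(j-\iota)/2}$. Since $\sqrt{i!}\,j!\le\sqrt{k!}\,k^{j/2}$, we obtain for $k\le m$
\begin{equation}\label{mixed}
H_{k,j}\le C^k\sqrt{k!}\;k^{j/2}(p+m)^{(k-\iota)/2}.
\end{equation}
The remaining case $j=0$, $\iota=1$ follows from $H_{k,0}\le H_{k,1}$ after enlarging $C$.

\smallskip\noindent\emph{Step 5: summation.}
For independent centered elements of a Hilbert space, Rosenthal's inequality states that
\[
\E\Big|\sum_i A_i\Big|^q\le C\Big\{\Big(\sum_i\E|A_i|^2\Big)^{q/2}+\sum_i\E|A_i|^q\Big\}.
\]
The variable $U_S$ is the average of $h_k$ over one observation from each of $k$ blocks, and $h_k$ is centered in each argument. Apply the inequality to one block at a time, conditionally on $f$, as in \citet{GLZ}. In the first term the current Hilbert space $\mathcal H$ is replaced by $L^2(P;\mathcal H)$. In the second term the current observation is held fixed. This produces $2^k$ terms, and
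\[
\|U_S\|_q\le C^kN^{-k/2}\max_{0\le j\le k}N^{-j(1/2-1/q)}H_{k,j}\le C^kN^{-k/2}\sqrt{k!}\,(p+m)^{(k-\iota)/2}.
\]
The last step uses \eqref{mixed}, $q\ge4$ and $N\ge m^2$.

Martingale differences in a Hilbert space satisfy $\|\sum_ld_l\|_q^2\le C\sum_l\|d_l\|_q^2$, by the inequalities of Burkholder and Minkowski. Group the sets $S$ by their largest element, which gives martingale differences. Then condition on that block and induct on $k$. This yields $\|\sum_{|S|=k}U_S\|_q^2\le C^k\sum_{|S|=k}\|U_S\|_q^2$.

Finally, $\binom mk k!=(m)_k\ge(m/e)^k$ and $mN\ge n_1/2$. The $k$th term of \eqref{hoeff} therefore has $L^q$ norm at most
\[
C^k\{(m)_kN^k\}^{-1/2}(p+m)^{(k-\iota)/2}\le(p+m)^{-\iota/2}(C\delta)^k.
\]
Summing over $k$ and adding \eqref{bias} proves both parts.
\end{proof}

We next turn Proposition \ref{prop:main} into a bound on the width.

\begin{lem}\label{lem:hist}
Let $\mathcal P\subset\mathcal P_p$, $n_1=\lfloor n/2\rfloor$ and $n_1\ge2m^3$. Suppose that, uniformly over $\mathcal P$, a score is $4$-regular, a pseudo-outcome $\psi(W,\cdot)$ is holomorphic on $\Theta$ with bounded $L^4$ norm, and $\E|\E[\psi(W,\theta^*)\mid X]-g(X)|\le b$. Then
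\[
w_n(\mathcal P)\le C_0\,e_n^{1/(2d+1)},\qquad e_n\equiv b+C\varrho^m+n^{-1/2}\{C(1+p/n)\}^{m/2}.
\]
Here $C_0$ depends only on $(L,d,\alpha)$, while $C\ge1$ and $\varrho<1$ depend on the constants of the score and the pseudo-outcome.
\end{lem}

\begin{proof}
We may assume that $e_n$ is small, because $w_n\le L$. Partition $[0,1]^d$ into cubes $Q$ of side $s\asymp e_n^{1/(2d+1)}$. Let $\hat A_Q$ and $\hat P_Q$ be the averages of $\hat\psi(W_i)1\{X_i\in Q\}$ and $1\{X_i\in Q\}$ over the second subsample.

Given the first subsample, $\hat A_Q$ has mean $\Lc f$ with $f(\theta)=\E[\psi(W,\theta)1\{X\in Q\}]$. Also $\|\hat A_Q-\Lc f\|_2\le n_2^{-1/2}\|\hat\psi(W)\|_2$. The two parts of Proposition \ref{prop:main} therefore give
\[
\E\big|\hat A_Q-\E[g(X)1\{X\in Q\}]\big|+\E\big|\hat P_Q-\Pb(X\in Q)\big|\le2e_n.
\]
With probability at least $1-\alpha$, all of these errors are at most $2s^{-d}e_n/\alpha$. Recall that $\Pb(X\in Q)\ge s^d/L$ and that $g$ is bounded and Lipschitz. On this event, the estimator equal to $\hat A_Q/\hat P_Q$ on each $Q$ has uniform error $O(s+s^{-2d}e_n)=O(s)$.
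\end{proof}

Both lower bounds use the following standard fact. Suppose that two priors are supported on distributions with $g\equiv g_1$ and $g\equiv g_0$, respectively. If the total variation distance between the resulting laws of the sample is below $1-2\alpha$, then $w_n\ge|g_1-g_0|/2$.

\begin{proof}[Proof of Theorem \ref{thm:frontier}]
\emph{Sufficiency.} Fix $J\ge2$ and put $\epsilon=J^{-20}$. For a Lipschitz function $F$, let $F^\epsilon$ be its convolution with the $N(0,\epsilon^2)$ density. On $\R$, it differs from $F$ by at most $\epsilon$ times the Lipschitz constant. It extends to an entire function with
\begin{equation}\label{entire}
|F^\epsilon(x+\mathrm iy)|\le C_F(1+|x|)e^{y^2/(2\epsilon^2)}.
\end{equation}
Take $\theta=(\alpha_1,\alpha_0,\beta)$, and use the score with blocks
\[
\epsilon\alpha_j+D^{(j)}Z\{H^\epsilon(Z^\top\alpha_j)-Y\},\qquad\epsilon\beta+Z\{G^\epsilon(Z^\top\beta)-D\}.
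\]
Let $A_1=1/\max(G,J^{-4})$ and $A_0=1/\max(1-G,J^{-4})$. Let $\bar H$ be $H$ truncated to $[-J,J]$. Use the pseudo-outcome $\psi_1-\psi_0$ with
\[
\psi_j=\bar H^\epsilon(Z^\top\alpha_j)+D^{(j)}A_j^\epsilon(Z^\top\beta)\{Y-\bar H^\epsilon(Z^\top\alpha_j)\}.
\]

At real points, $\nabla\Psi$ is symmetric with eigenvalues at least $\epsilon$, and $|\Psi(0)|\le C$. Thus $\theta^\top\Psi(\theta)>0$ for $|\theta|=R=2C/\epsilon$. By \eqref{entire} and sub-Gaussianity, the required fourth moments are bounded on $\Theta$ if $\tau$ is a small multiple of $\epsilon$. Hence the score is $4$-regular, with constants that depend on $J$ but not on $p$.

We now bound $b$ in Lemma \ref{lem:hist}, with constants that do not depend on $J$. We have
\begin{equation}\label{product}
\E[\psi_j(W,\theta^*)\mid Z]-\mu_j=\{\pi_jA_j^\epsilon(Z^\top\beta^*)-1\}\{\mu_j-\bar H^\epsilon(Z^\top\alpha_j^*)\}.
\end{equation}
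Suppose that the propensity score model is correct. Multiplying its estimating equation by $\Delta=\beta^*-\beta^\circ$ gives
\[
\E\big[Z^\top\Delta\,\{G^\epsilon(Z^\top\beta^*)-G^\epsilon(Z^\top\beta^\circ)\}\big]\le C\epsilon|\Delta|-\epsilon\Delta^\top\beta^*\le\epsilon(C|\Delta|-|\Delta|^2)\le C\epsilon.
\]
As $G^\epsilon$ is nondecreasing and Lipschitz, it follows that $\|G(Z^\top\beta^*)-\pi_1\|_2\le C\sqrt\epsilon$. The first factor in \eqref{product} then has $L^2$ norm at most
\[
CJ^8\sqrt\epsilon+\Pb(\pi_j<J^{-4})^{1/2}\le CJ^{-2}.
\]
The second factor has $L^2$ norm at most $CJ$.

Suppose instead that the regression model is correct. The same argument gives $\E[\pi_j\{H(Z^\top\alpha_j^*)-\mu_j\}^2]\le C\epsilon$. By overlap and the Cauchy--Schwarz inequality, the second factor in \eqref{product} has $L^1$ norm at most
\[
C\sqrt\epsilon+\E[|\mu_j|1\{|\mu_j|>J\}]\le CJ^{-5}.
\]
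The first factor is bounded by $J^4$. In both cases $b\le C/J$.

If $p\le n^{1+o(1)}$, the last term of $e_n$ in Lemma \ref{lem:hist} tends to zero for fixed $m$ and $J$. Letting $n$, then $m$, and then $J$ tend to infinity shows that $w_n(\mathcal P_p)\to0$.

\smallskip\emph{Necessity.} Suppose that $p\ge n^{1+\epsilon}$ along a subsequence, for some $\epsilon>0$. Fix an integer $k>4/\epsilon$. Let $\mathsf N$ be standard normal. Choose $b\in(0,1]$ so small that $G_b(s)\equiv G(bs)$ satisfies $\E[1/\{G_b(1-G_b)\}(\mathsf N)]<\infty$.

The function $1/G_b$ is positive, monotone and nonconstant, so it is not a polynomial. The constant $1$ is therefore outside the span of $G_b(s)s^l$, $0\le l<k$, in $L^1$ of the normal law. By the Hahn--Banach theorem, there is a function $\mu$ with $|\mu|\le1$ and
\[
\E[\mu(\mathsf N)G_b(\mathsf N)\mathsf N^l]=0\quad(0\le l<k),\qquad g_1\equiv\E\mu(\mathsf N)>0.
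\]

Let $p'=p-d-1$, and draw $v$ uniformly from the unit sphere of $\R^{p'}$. Let $X$ be uniform and let $V\sim N(0,I_{p'})$ be independent of $X$. Put $\pi_1(Z)=G_b(v^\top V)$ and $Y(0)=0$. Let $Y(1)\in\{-1,1\}$ have conditional mean $s\mu(v^\top V)$, where $s\in\{0,1\}$. These distributions lie in $\mathcal P_p$ and have $g\equiv sg_1$. Let $\Pb_s$ be the law of the sample, averaged over $v$. By Pinsker's inequality, it suffices to show that $\mathrm{KL}(\Pb_1\|\Pb_0)\to0$.

The covariates and treatments have the same joint law under both hypotheses. Given them, the treated outcomes are independent fair signs under $\Pb_0$. A sign with mean $y$ has divergence at most $y^2$ from a fair sign. The chain rule, Jensen's inequality and exchangeability therefore give
\[
\mathrm{KL}(\Pb_1\|\Pb_0)\le n\,\E_1\big[D_1\{\E_1(Y_1\mid Z_1,D_1,W_2,\dots,W_n)\}^2\big].
\]
Let $\nu$ be the posterior of $v$ given $W_2,\dots,W_n$ when $s=1$. Write $\langle F\rangle=\int F(u^\top V_1)\,\nu(du)$. By Bayes' rule, the last expectation equals
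\[
\E\frac{\langle\mu G_b\rangle^2}{\langle G_b\rangle}\le\E|\langle\mu G_b\rangle|\le\big(\E\langle\mu G_b\rangle^2\big)^{1/2}.
\]
The function $\mu G_b$ is bounded by one, and its Hermite coefficients of order below $k$ vanish. Since $V_1$ is independent of $\nu$, Mehler's formula gives
\[
\E\langle\mu G_b\rangle^2\le\E\iint|u^\top u'|^k\,\nu(du)\,\nu(du')=\E|v^\top\tilde v|^k,
\]
where $\tilde v$ is a draw from $\nu$.

The covariates are independent of $v$, and the treatments and outcomes jointly take at most $3^n$ values. Take a union bound over these values and use the usual bound for a spherical cap. For any unit vector $\tilde v$ computed from the data, possibly with randomization,
\begin{equation}\label{overlap}
\Pb(|v^\top\tilde v|>t)\le2\cdot3^ne^{-p't^2/2}.
\end{equation}
Choosing $t^2=6n/p'$ yields
\[
\mathrm{KL}(\Pb_1\|\Pb_0)\le n\{(6n/p')^{k/2}+2e^{-n}\}^{1/2}\to0.
\]
Thus $w_n\ge g_1/2$ for all large $n$ in the subsequence.
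\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Upper bound.} By Lemma \ref{lem:id}, we may apply Lemma \ref{lem:hist} with $b=0$. Take $m=\lfloor c_1\log n/\log(e+p/n)\rfloor$ with $c_1$ small, so that $e_n\le C\varrho^m+n^{-1/4}$. If $m=0$, use $w_n\le L$ instead.

\smallskip\emph{Lower bound.} Let $C_1$ be a large constant. If $p\le C_1n$, it is enough to show $w_n\ge1/n$. This follows by comparing the constant effects $\pm1/n$ in a randomized trial with standard normal errors. Suppose now that $p>C_1n$, and put
\[
p'=p-d-1,\quad k=\Big\lceil\frac{8\log n}{\log(p'/n)}\Big\rceil,\quad b=\frac1{200},\quad b_j=\frac{bj}k,\quad t=b^2\Big(\frac b{2e}\Big)^k.
\]
Then $k\le n$ for large $n$. A partial fraction expansion gives
\[
F(x)\equiv t\prod_{j=1}^k\frac{1-x}{1-b_jx}=t+\sum_{j=1}^k\frac{r_jx}{1-b_jx},\qquad r_j=\frac{t(b_j-1)^k}{\prod_{l\ne j}(b_j-b_l)}.
\]
We have $\sum_j|r_j|\le t(2k/b)^{k-1}/(k-1)!\le b^2$. Put $a_j=|r_j|^{1/2}$ and $c_j=r_j/a_j$.

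Let $A$ be a $p'\times k$ matrix with columns $A_j$ and $\|A\|_{\mathrm{op}}\le7$, and let $s\in\{-1,1\}$. Let $X$ be uniform. Independently of $X$, let $(2D-1,Y,V)$ have density at $(\varepsilon,y,v)$ equal to
\[
\frac1{\mathcal N(A)}\exp\Big\{-\frac{|v|^2+y^2}2+st\varepsilon y+\sum_{j=1}^k\Big[\frac{b_j}2(A_j^\top v)^2+(a_j\varepsilon+sc_jy)A_j^\top v\Big]\Big\}.
\]
The substitution $y\mapsto-y$ shows that the normalizing constant $\mathcal N(A)$ does not depend on $s$.

Given $D$, the vector $(Y,V)$ is Gaussian with bounded mean, and its precision matrix has eigenvalues in $[1/2,3/2]$. The log odds of treatment given $V$ are $2\sum_j(a_j+tc_j)A_j^\top V$. Given $(D,V)$, the outcome is normal with variance one and mean $st(2D-1)+s\sum_jc_jA_j^\top V$. Define the potential outcomes by this regression equation. The distribution then lies in $\mathcal Q_p$, both models are correct, and $g\equiv2st$.

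For both values of $s$, give $A$ the prior density proportional to
\[
\mathcal N(A)^n\exp\Big(-\frac{p'}2\sum_j|A_j|^2\Big)1\{\|A\|_{\mathrm{op}}\le7\}.
\]
The first factor cancels the normalizing constants in the likelihood. Collect the data in vectors $\boldsymbol\varepsilon,\mathbf y\in\R^n$ and an $n\times p'$ matrix $\mathbf V$. Put $\mathbf S=\mathbf V\mathbf V^\top/p'$, and consider the event
\[
\mathcal E=\big\{\|\mathbf S-I\|_{\mathrm{op}}\le C_2\sqrt{n/p'},\ |\mathbf y|^2\le C_2n\big\}.
\]
The component of $V$ orthogonal to the columns of $A$ is standard normal. The other component is sub-Gaussian of dimension at most $k\le n$. Standard bounds on singular values \citep[Theorem 4.6.1]{Vershynin} show that $\mathcal E$ has probability $1-o(1)$, uniformly in $(s,A)$, for a numerical constant $C_2$. Take $C_1$ so large that $2C_2\sqrt{n/p'}\le(n/p')^{1/4}$.

Fix data in $\mathcal E$, and first integrate over $A$ without the constraint $\|A\|_{\mathrm{op}}\le7$. The integrand is Gaussian. Its columns are independent, with precision matrices $p'I-b_j\mathbf V^\top\mathbf V\succeq(p'/2)I$ and linear terms $\mathbf V^\top(a_j\boldsymbol\varepsilon+sc_j\mathbf y)$. Its mean has Frobenius norm at most $C\sqrt{n/p'}\le1$. By Anderson's inequality and the bound for a matrix of independent normal entries, its centered part has operator norm at most $6$ with probability at least $1-e^{-p'/2}$. Restoring the constraint thus changes the integral by a factor $1+o(1)$.

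The part of the logarithm of the unconstrained integral that depends on $s$ is
\[
st\,\boldsymbol\varepsilon^\top\mathbf y+s\sum_jr_j\,\boldsymbol\varepsilon^\top\mathbf S(I-b_j\mathbf S)^{-1}\mathbf y=s\,\boldsymbol\varepsilon^\top F(\mathbf S)\mathbf y.
\]
On $\mathcal E$, the product formula for $F$ gives $\|F(\mathbf S)\|_{\mathrm{op}}\le(n/p')^{k/4}\le n^{-2}$. The displayed term is therefore $O(1/n)$. Hence the ratio of the two marginal densities is $1+o(1)$ on $\mathcal E$, and their total variation distance tends to zero. We conclude that $w_n\ge2t$, which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
Call an event \emph{likely} if its probability is $1-O(n^{-c})$ for some $c>0$. Fix a small $\epsilon>0$, depending on $(\eta,d,\gamma)$, and then a large even integer $k$. Put $\gamma'=\gamma/4$ and fix $Q>2d/\gamma'$. We use Proposition \ref{prop:main} with $q=4kQ$. Choose the constant $c$ in the theorem so that $\Lambda\le2$ and $\delta\le1$ for large $n$. Note that $\varrho^m\le1/n$.

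\smallskip\noindent\emph{Step 1: the pseudo-outcomes.}
Let $\E_x$ and $\Var_x$ refer to a new observation with $X=x$, the first subsample being held fixed. Put $e=\hat\psi-\psi(\cdot,\theta^*)$.

Consider the coupling in Assumption \ref{a:band}(3). The inequality $\|A\|_4^4\le\|A\|_2\|A\|_6^3$ shows that the differences appearing there have $L^4$ norm at most $C|x-x'|^{\gamma'}$. The mean value theorem and H\"older's inequality then give
\[
\sup_{\theta\in\Theta}\|\psi(W,\theta)-\psi(W',\theta)\|_2\le C|x-x'|^{\gamma'}.
\]
Apply Proposition \ref{prop:main}(b) to $\E_x\psi$ and to $\E_x\psi-\E_{x'}\psi$. Apply part (a) to the random function $\psi(W,\cdot)$. Apply part (a) also to $\psi(W,\cdot)-\psi(W',\cdot)$, regarded as a nonrandom function with values in $L^2$ of the coupling. Now use $|y^l-z^l|\le l|y-z|(|y|+|z|)^{l-1}$ and the Cauchy--Schwarz inequality. It follows that each of the random functions
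\begin{equation}\label{four}
n_1^{1/2}\E_xe,\qquad\delta^{-2}\E_xe^2,\qquad\E_x\hat\psi^k,\qquad\sigma^2(x)\equiv\Var_x\hat\psi
\end{equation}
is bounded in $L^Q$ and has $L^Q$ increments of order $|x-x'|^{\gamma'}$. They are continuous in $x$, since $\hat\psi$ is a polynomial in $W$. By the Kolmogorov--Chentsov theorem, their H\"older norms of order $\gamma'/2$ have bounded expectations. It is therefore likely that all four norms are at most $n^\epsilon$.

To bound the variance from below, let $\chi(W,\theta)=\sum_jD^{(j)}(1+e^{-Z^\top\beta_j})$. Then $\hat\psi-(2D-1)Y\Lc\chi$ is a function of $(D,Z)$, so $\sigma^2(x)\ge(\E_x\Lc\chi)^2/L$. We have $\chi(W,\theta^*)\ge1$, and the argument for $\E_xe$ applies to $\chi$ as well. It is thus likely that $\inf_x\sigma^2(x)\ge1/(4L)$.

\smallskip\noindent\emph{Step 2: the weights.}
Let $\I^+\subset(0,1)^d$ be a closed rectangle containing $\I$ in its interior, and put $\mathbf K_i(x)=\mathbf K((X_i-x)/h)$. Apply Bernstein's inequality on a polynomially fine grid, and use the symmetry of $K$ and the H\"older continuity of $f_X$. It is likely that, uniformly over $x,x'\in\I^+$, each window contains $O(nh^d)$ observations and
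\begin{align*}
\ell_i(x)&=\frac{\mathbf K_i(x)}{n_2h^df_X(x)}\{1+O(n^{-c})\},\\
\frac1{n_2h^d}\sum_i\mathbf K_i(x)\mathbf K_i(x')&=f_X(x)\,\rho\Big(\frac{x-x'}h\Big)\int\mathbf K^2+O(n^{-c}).
\end{align*}
On the same event, the rescaled local design matrices have bounded inverses. The weights then have Lipschitz constants bounded by a fixed power of $n$.

Condition from now on on the first subsample and on the $X_i$, within these likely events. The variables $U_i=\hat\psi(W_i)-\E_{X_i}\hat\psi$ are independent and centered, with $\|U_i\|_k\le2n^\epsilon$. Put $s^2(x)=\sum_i\ell_i^2(x)\sigma^2(X_i)$. By Step 1, $\sigma^2$ changes by a factor $1+O(n^\epsilon h^{\gamma'/2})$ over distances of order $h$. Hence
\begin{equation}\label{cov}
\begin{split}
s^2(x)&=\frac{\sigma^2(x)\int\mathbf K^2}{n_2h^df_X(x)}\{1+O(n^{-c})\},\\
\frac{\sum_i\ell_i(x)\ell_i(x')\sigma^2(X_i)}{s(x)s(x')}&=\rho\Big(\frac{x-x'}h\Big)+O(n^{-c}).
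\end{split}
\end{equation}

\smallskip\noindent\emph{Step 3: linearization and studentization.}
Local linear weights reproduce affine functions. By Lemma \ref{lem:id} and Step 1,
\[
\hat g(x)-g(x)=\sum_i\ell_i(x)U_i+O(h^2+n^\epsilon n_1^{-1/2}).
\]
The remainder is $O(n^{-c})s(x)$, because $s^2(x)\ge c/(nh^d)$, $\eta>1/(d+4)$ and $\epsilon$ is small.

It is likely that $\max_i|U_i|\le n$. All suprema below can therefore be restricted, with negligible error, to a grid of $n^{C_3}$ points, where $C_3$ does not depend on $k$. The Marcinkiewicz--Zygmund inequality gives
\begin{align*}
\Big\|\sum_i\ell_i(x)U_i\Big\|_k&\le Cn^\epsilon(nh^d)^{-1/2},\\
\Big\|\sum_i\ell_i^2(x)\{U_i^2-\sigma^2(X_i)\}\Big\|_{k/2}&\le Cn^{2\epsilon}(nh^d)^{-3/2}.
\end{align*}
Take $k\epsilon>2C_3+2$. By Markov's inequality and a union bound, it is likely that both sums obey these bounds uniformly on $\I^+$, with a further factor $n^\epsilon$. The residuals entering $\hat s(x)$ for $x\in\I$ then differ from the $U_i$ by $O(n^{-c})$. Hence $\sup_\I|\hat s/s-1|=O(n^{-c})$ is likely.

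The conditional standard deviation of $\psi(W,\theta^*)$ is at least $L^{-1/2}$, and it differs from $\sigma(x)$ by at most $(\E_xe^2)^{1/2}$. By \eqref{four}, this difference is $O_p(\delta)$ uniformly in $x$. Together with \eqref{cov}, this proves \eqref{width}.

\smallskip\noindent\emph{Step 4: Gaussian approximation.}
We use Proposition 2.1 of \citet{CCK17}. Let $A_1,\dots,A_n$ be independent centered vectors in $\R^P$. Suppose that $n^{-1}\sum_i\E A_{ij}^2=1$, that $n^{-1}\sum_i\E|A_{ij}|^{2+l}\le\bar B^l$ for $l=1,2$, and that $\E\max_j|A_{ij}|^k\le2\bar B^k$. Then $n^{-1/2}\sum_iA_i$ and the Gaussian vector with the same covariance assign probabilities to rectangles that differ by at most
\[
C\{\bar B^2\log^7(Pn)/n\}^{1/6}+C\{\bar B^2\log^3(Pn)/n^{1-2/k}\}^{1/3}.
\]
Apply this to the second subsample, with $A_{ij}=n_2^{1/2}\ell_i(x_j)U_i/s(x_j)$ at the grid points $x_j\in\I$. We may take $\bar B=Cn^{3\epsilon}h^{-d/2}$. Since $\eta<1/d$, the error is $O(n^{-c})$.

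Next we use two results of \citet{CCK15} on centered Gaussian vectors in $\R^P$ with unit variances. If two covariance matrices differ entrywise by at most $\Delta$, the maxima are within Kolmogorov distance $C\Delta^{1/3}\{1\vee\log(P/\Delta)\}^{2/3}$. Also, a maximum falls in a given interval of length $u$ with probability at most $Cu\{1\vee\log(P/u)\}^{1/2}$. Absolute values are handled by appending the negatives of the coordinates.

By the first result and \eqref{cov}, the approximating Gaussian vector can be replaced by $(\mathbb G(x_j/h))_j$ at a cost $O(n^{-c})$. Its maximum is likely to be $O(\sqrt{\log n})$. Since $\mathbb G$ is Lipschitz in $L^2$, that maximum is also likely to be within $n^{-c}$ of the supremum over $\I$. The second result absorbs this discretization error and the errors of Step 3. This proves \eqref{pivot} conditionally, and integrating over the conditioning variables completes the proof.
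\end{proof}

\end{document}
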